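# Complete Strong Monotones for Local Conversion to Gaussian and Partially Entangled Pure States

Claude

*Autonomous unpublished manuscript*

**Abstract.** George and Tomamichel showed that the quantum maximal correlation coefficients of the power functions cannot increase when any number of copies of a bipartite state is processed locally. Their conditions are necessary but not sufficient. We introduce matrix-weighted coefficients whose monotonicity implies theirs. The new conditions are also sufficient for approximate conversion when the target is a Gaussian state of finitely many modes, or a finite-dimensional pure state whose nonzero Schmidt coefficients are not all equal. They involve a supremum over the number of copies, which we reduce to explicit matrix norms for finite-dimensional sources. This gives a single-letter criterion for such pure targets and shows that EPR pairs produce exactly the separable Gaussian states. In finite dimensions we also obtain a single-letter tensorizing monotone from every pair of operator monotone functions. One of these is exponentially stronger than the power coefficients near perfect correlation, and we determine the sharp constant.

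## I. Introduction

Two separated parties hold arbitrarily many copies of a source and must produce one copy of a target without communicating. For classical sources, Witsenhausen [1] showed that the maximal correlation limits this task, because it obeys data processing and is unchanged by taking copies. A quantity with these two properties is called a *strong monotone*. His bound is attained: by the central limit theorem, a source of maximal correlation $r$ approximates a normal pair of correlation $r$.

Beigi [2] found a quantum strong monotone of this kind, and George and Tomamichel [3] extended it to a family. Their theorem concerns finite-dimensional states. It says that if some $\rho^{\otimes n}$ can be converted to $\sigma$ by local 2-positive trace-preserving maps, then

$$\mu^{\rm Lin}_{x^k}(\sigma)\le \mu^{\rm Lin}_{x^k}(\rho)\qquad\text{for all }k\in[0,1].\tag{1}$$

No converse accompanies (1). Indeed, all these coefficients equal one on every entangled pure state and on a shared random bit.

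This paper strengthens (1) to a condition that is necessary and sufficient for two large classes of quantum targets.

### A. Overview of Paper and Results

Write $\rho\to\sigma$ if local channels applied to $\rho^{\otimes n}$, with $n$ unrestricted, approximate $\sigma$ arbitrarily well in trace norm. Throughout, Gaussian states have finitely many bosonic modes. A *partially entangled* pure state is $\sum_{i=0}^{d-1}\sqrt{p_i}\,|ii\rangle$ with all $p_i>0$ and the $p_i$ not all equal.

Section II collects the operator-theoretic tools. Section III defines coefficients $\mu_{P,Q}$ indexed by positive definite matrices, together with $\bar\mu_{P,Q}(\rho)=\sup_n\mu_{P,Q}(\rho^{\otimes n})$, and proves the main theorem.

> **Result 1** (Thm. 4, Simplified). If $\rho\to\sigma$, then $\mu_{P,Q}(\sigma)\le\bar\mu_{P,Q}(\rho)$ for all $P,Q$. The converse holds whenever $\sigma$ is Gaussian or is a partially entangled pure state.

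Some restriction on the target is needed, since a shared random bit and an EPR pair have the same coefficients. Section IV evaluates the supremum over $n$.

> **Result 2** (Cors. 8 and 9, Simplified). A finite-dimensional source $\rho$ yields a partially entangled pure state if and only if every $\ln(p_i/p_j)$ lies in the closure of a set $\Lambda(\rho)$ computed from one copy of $\rho$. The Gaussian states obtainable from EPR pairs are exactly the separable ones.

Section V extracts single-letter consequences that contain (1).

> **Result 3** (Thms. 10 and 11, Simplified). On finite-dimensional states, every pair of positive operator monotone functions defines a tensorizing strong monotone with values in $[0,\infty]$. There are sources on which every coefficient in (1) is at least $1-\varepsilon$, while the monotone of the arithmetic mean is only $1-(\pi^4/8+o(1))/\ln^2(1/\varepsilon)$. The constant is optimal.

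### B. Relation to Previous Work

The closest work is [2], [3]. The hypercontractivity conditions of Delgosha and Beigi [4] are necessary conditions of a different type, and we do not claim to imply them. Beigi and Rahimi-Keshari [5] computed Beigi's coefficient for Gaussian states and gave a further monotone for Gaussian operations. Eisert and Plenio [6] characterized conversions under local Gaussian operations, whereas we allow arbitrary sources and channels. Cao [7] recently showed that tensorization fails for some quantum $\chi^2$ contraction coefficients.

Several ideas are borrowed. Lemma 2 is Petz's argument [8], and Wirth [10] uses similar interpolation to compare spectral gaps. The Gaussian construction rests on the quantum central limit theorem [11]; transferring collective fluctuations to oscillators is familiar from local asymptotic normality [12]. The group $\Lambda$ and the matching argument for pure targets are relatives of the Araki–Woods ratio set [13] and its role in embezzlement [14]. That non-flat Schmidt spectra obstruct conversion without communication is known from [15]. A dilation parameter like that of Section V appears in the operator space Grothendieck theorem [16]. Our use of Harnack's inequality follows the chaos bound [17], and the expansion in the appendix is close to that of [5].

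## II. Correlation Triples and Operator Monotone Functions

In this section we encode a finite-dimensional state by three operators, from which all later coefficients are computed.

### A. Preliminaries

A bounded operator $X$ on $A$ is *centered* if $\operatorname{Tr}[\rho_AX]=0$. Put

$$\|X\|_0^2=\operatorname{Tr}[\rho_AX^*X],\qquad \|X\|_1^2=\operatorname{Tr}[\rho_AXX^*],$$

and likewise on $B$. The Cauchy–Schwarz inequality gives

$$|\operatorname{Tr}[\rho\,X\otimes Y^*]|\le\|X\|_k\|Y\|_k\qquad(k=0,1).\tag{2}$$

The adjoint of a 2-positive trace-preserving map satisfies the Schwarz inequality, so it contracts both norms. The relation $\to$ is transitive. Moreover, $\rho\to\sigma$ and $\rho\to\sigma'$ imply $\rho\to\sigma\otimes\sigma'$. Operator monotone functions are always taken to map $(0,\infty)$ to itself.

### B. The Triple of a State and its Properties

**Definition 1.** A *triple* $\mathsf S=(T,H_A,H_B)$ consists of an operator $T:V_A\to V_B$ between finite-dimensional Hilbert spaces and Hermitian operators on these spaces, such that $T(z)=e^{zH_B}Te^{-zH_A}$ is a contraction for $|\operatorname{Re}z|\le1/4$.

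Direct sums of triples are defined in the obvious way. Tensor products multiply the $T$'s and add the $H$'s. The *shift* is $\mathsf S[s]=(T,H_A+s,H_B+s)$, and $\mathsf 1=(1,0,0)$ is one-dimensional.

Let $\rho$ be finite-dimensional. We restrict the local spaces to the supports of the marginals. This is harmless, since compression preserves means and correlations and contracts both norms. Let $V_A$ be the centered operators with inner product $\langle X,X'\rangle=\operatorname{Tr}[X^*\rho_A^{1/2}X'\rho_A^{1/2}]$, define $V_B$ likewise, and set

$$H_AX=[\ln\rho_A,X],\qquad H_BY=-[\ln\rho_B,Y],\qquad\langle Y,TX\rangle=\operatorname{Tr}[\rho\,X\otimes Y^*].$$

Then $\|X\|_0^2=\langle X,e^{-H_A/2}X\rangle$ and $\|X\|_1^2=\langle X,e^{H_A/2}X\rangle$, with opposite signs on $B$. So (2) says $\|T(\pm1/4)\|\le1$, and the three-line theorem shows that we have a triple $\mathsf S(\rho)$. The map $X\mapsto X^*$ is antiunitary, commutes with $T$, and reverses the signs of $H_A$ and $H_B$.

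The centered operators of a product state split as $(V\otimes 1)\oplus(1\otimes V')\oplus(V\otimes V')$. Hence

$$\mathsf S(\rho\otimes\rho')=\mathsf S(\rho)\oplus\mathsf S(\rho')\oplus\big(\mathsf S(\rho)\otimes\mathsf S(\rho')\big).\tag{3}$$

For operator monotone $f$ let $\varphi_f(h)=e^{-h/2}f(e^h)$. Petz's norms are $\|X\|_f^2=\langle X,\varphi_f(H_A)X\rangle$ and $\|Y\|_g^2=\langle Y,\varphi_g(-H_B)Y\rangle$. We define

$$\mu_{f,g}(\mathsf S)=\sup_{X,Y}\frac{|\langle Y,TX\rangle|}{\|X\|_f\|Y\|_g}=\big\|\varphi_g(-H_B)^{-1/2}\,T\,\varphi_f(H_A)^{-1/2}\big\|,$$

and write $\mu_{f,g}(\rho)$ when $\mathsf S=\mathsf S(\rho)$. The coefficient $\mu_f^{\rm Lin}$ of [3] is $\mu_{f,f}$. In particular, $\mu^{\rm Lin}_{x^k}=\|T(k/2-1/4)\|$, and for $k=1/2$ this is $\mu_{GM}=\|T\|$.

**Lemma 2.** Suppose $K^*e^{\pm H'/2}K\le c\,e^{\pm H/2}$ for both signs, where $H,H'$ are Hermitian matrices. Then $K^*\varphi_f(H')K\le c\,\varphi_f(H)$ for every operator monotone $f$.

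*Proof.* We may take $c=1$. The operator $\tilde K=e^{-H'/4}Ke^{H/4}$ is a contraction with $\tilde K^*e^{H'}\tilde K\le e^H$. Hansen's inequality [9] states that $\tilde K^*f(M)\tilde K\le f(\tilde K^*M\tilde K)$ for contractions $\tilde K$ and $M\ge0$. With operator monotonicity it gives $\tilde K^*f(e^{H'})\tilde K\le f(e^H)$, which is the claim. ∎

## III. A Complete Family of Strong Monotones

In this section states may live on any separable Hilbert spaces. For $m$-tuples $\mathbf X,\mathbf Y$ of bounded centered Hermitian operators on $A$ and $B$, define the *moments*

$$G(\mathbf X)_{ij}=\operatorname{Tr}[\rho_AX_iX_j],\qquad G(\mathbf Y)_{ij}=\operatorname{Tr}[\rho_BY_iY_j],\qquad C(\mathbf X,\mathbf Y)_{ij}=\operatorname{Tr}[\rho\,X_i\otimes Y_j].$$

The first two matrices are positive semidefinite, and their imaginary parts record commutators. The third is real.

**Definition 3.** For complex positive definite $m\times m$ matrices $P,Q$, let $\mu_{P,Q}(\rho)$ be the least $c\ge0$ such that

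$$2\operatorname{Tr}C(\mathbf X,\mathbf Y)\le c\,\big(\operatorname{Tr}[PG(\mathbf X)]+\operatorname{Tr}[QG(\mathbf Y)]\big)\tag{4}$$

for all such tuples. Set $\bar\mu_{P,Q}(\rho)=\sup_n\mu_{P,Q}(\rho^{\otimes n})$. This is finite by (2).

> **Theorem 4.** For bipartite states $\rho$ and $\sigma$, consider the condition
> $$\mu_{P,Q}(\sigma)\le\bar\mu_{P,Q}(\rho)\qquad\text{for all $m$ and all }P,Q>0.\tag{$\star$}$$
> 1. If $\rho\to\sigma$, then $\bar\mu_{P,Q}(\sigma)\le\bar\mu_{P,Q}(\rho)$ for all $P,Q$, so $(\star)$ holds. In finite dimensions, $(\star)$ also holds if local 2-positive trace-preserving maps take some $\rho^{\otimes n}$ to $\sigma$.
> 2. If $\sigma$ is Gaussian, then $(\star)$ implies $\rho\to\sigma$.
> 3. If $\sigma$ is a partially entangled pure state, then $(\star)$ implies $\rho\to\sigma$.

The coefficients describe a convex cone of moments. The central limit theorem turns points of this cone into Gaussian states, and pure targets are then assembled from two-mode squeezed states.

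### A. The Moment Cone and Necessity

Let $\mathcal K_m(\rho)$ be the closure of the set of $(G,G',C)$ such that

$$G\ge G(\mathbf X),\qquad G'\ge G(\mathbf Y),\qquad C=C(\mathbf X,\mathbf Y)$$

for some tuples on some $\rho^{\otimes n}$. Adding tuples that act on disjoint blocks of copies adds their moments, so $\mathcal K_m(\rho)$ is a closed convex cone.

**Lemma 5.** Condition $(\star)$ holds if and only if, for every $m$, the moments of all $m$-tuples in $\sigma$ lie in $\mathcal K_m(\rho)$.

*Proof.* Inequality (4) with $c=\bar\mu_{P,Q}(\rho)$ holds throughout the cone. This proves the "if" direction.

Conversely, suppose that the moments of some $\mathbf X,\mathbf Y$ in $\sigma$ lie outside the cone. Then there are Hermitian $P,Q'$ and a real matrix $M$ such that

$$\operatorname{Tr}[PG]+\operatorname{Tr}[Q'G']-2\operatorname{Tr}[CM^{T}]$$

is nonnegative on the cone and negative at this point. The cone contains $(G,G',0)$ for all $G,G'\ge0$, so $P,Q'\ge0$.

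Add a small multiple of the identity to $P$ and $Q'$. Since $|C_{ij}|^2\le G_{ii}G'_{jj}$ on the cone, both sign conditions now survive small perturbations of $M$. We may therefore assume that $M$ is invertible. Substitute $M\mathbf Y$ for $\mathbf Y$ and put $Q=(M^{-1})^TQ'M^{-1}$. The sign conditions become $\bar\mu_{P,Q}(\rho)\le1<\mu_{P,Q}(\sigma)$. ∎

*Proof of Item 1.* Let $\sigma'=(\mathcal E\otimes\mathcal F)(\rho^{\otimes n})$, and take centered tuples in $\sigma'$. Their images under $\mathcal E^*$ and $\mathcal F^*$ are centered and have the same $C$. The Schwarz inequality applied to $\sum_iu_iX_i$, for $u\in\mathbb C^m$, gives $G(\mathcal E^*\mathbf X)\le G(\mathbf X)$, and likewise on $B$. So the moments of $\sigma'$ lie in the cone. This step uses only 2-positivity.

If such states converge to $\sigma$ in trace norm, the moments of recentered bounded tuples converge too. Lemma 5 then gives $(\star)$. Finally, apply this to $\rho\to\sigma^{\otimes j}$ for each $j$. ∎

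### B. Gaussian Targets

After local displacements, a Gaussian target $\tau$ has mean zero. List each party's quadratures $q_1,p_1,q_2,p_2,\dots$, padding the shorter list with zeros. The moments of these lists are limits of the moments of bounded spectral truncations. By Lemma 5, condition $(\star)$ places them in $\mathcal K_m(\rho)$. Item 2 therefore follows from the next proposition.

**Proposition 6.** If the quadrature moments of a mean-zero Gaussian state $\tau$ lie in $\mathcal K_m(\rho)$, then $\rho\to\tau$.

*Proof.* *Step 1: matching moments.* Suppose $G\ge G(\mathbf X)$. Write $G-G(\mathbf X)=(\langle v_i|v_j\rangle)_{ij}$, with vectors $v_i\perp|0\rangle$ in a local ancilla prepared in $|0\rangle$. Adding $|v_i\rangle\langle0|+|0\rangle\langle v_i|$ to $X_i$ raises $G(\mathbf X)$ to $G$ and leaves $C$ unchanged.

Hence there are states $\omega$, each a power of $\rho$ with local ancillas, carrying bounded centered local observables $O_a$ with the following property: the matrix $\Gamma_{ab}=\operatorname{Tr}[\omega O_aO_b]$ is as close as we wish to the corresponding matrix for the quadratures of $\tau$.

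*Step 2: central limit.* Let $O_a^{(N)}$ be $N^{-1/2}$ times the sum of $O_a$ over $N$ copies of $\omega$. Expanding to second order gives, for any finite ordered product,

$$\operatorname{Tr}\Big[\omega^{\otimes N}\prod_je^{it_jO^{(N)}_{a_j}}\Big]=\Big(\operatorname{Tr}\Big[\omega\prod_je^{it_jO_{a_j}/\sqrt N}\Big]\Big)^N\longrightarrow\exp\Big(-\tfrac12\sum_jt_j^2\Gamma_{a_ja_j}-\sum_{j<l}t_jt_l\Gamma_{a_ja_l}\Big).\tag{5}$$

By the Weyl relations, the right side is also the exact value for the quadratures of a Gaussian state with moment matrix $\Gamma$. So any finite list of these expectations in $\tau$ can be approximated by first choosing $\omega$ and then $N$.

*Step 3: transfer to output modes.* Suppose for a moment that the parties hold $\tau$. To each mode $(q,p)$ attach an output mode $(\hat q,\hat p)$ in the vacuum, and apply

$$U=e^{i\hat qp}\,e^{-i\hat pq}\,e^{i\hat qp}.$$

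The commutation relations give $U^*\hat qU=q$ and $U^*\hat pU=p$. The output modes are thus left in the state $\tau$.

In the exponents, replace $\hat q,\hat p$ by $u_K(\hat q),u_K(\hat p)$, where the real functions $u_K$ take finitely many values and $u_K(x)\to x$ pointwise. Each factor converges strongly as $K\to\infty$. The resulting output state $\tau_K$ therefore converges to $\tau$ in trace norm.

Fix $K$. Each factor is now a finite sum $\sum_t\Pi_t\otimes e^{itR}$, where the $\Pi_t$ are orthogonal projections on an output mode and $R$ is a quadrature. Hence $\tau_K$ is a finite linear combination of fixed rank-one operators, and its coefficients are expectations of the form (5).

Now replace each $R$ by the corresponding $O_a^{(N)}$. Every factor is still a local unitary, so this defines local channels on copies of $\rho$. By Step 2, their output can be made arbitrarily close to $\tau_K$. ∎

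### C. Pure Targets

*Proof of Item 3.* Let $\psi=\sum_i\sqrt{p_i}|ii\rangle$ satisfy $(\star)$, with $p_0$ the largest weight. Put $q_i=p_i/p_0$, and write $\psi_q\propto|00\rangle+\sqrt q\,|11\rangle$.

*Step 1: two-qubit states.* Suppose $q=q_i<1$. Let $a$ and $b$ be the operator $|0\rangle\langle i|/\sqrt{p_0-p_i}$ on $A$ and on $B$. In $\psi$ these are centered, and the expectations of $a^*a$, $aa^*$ and $a\otimes b$ are

$$\frac q{1-q},\qquad\frac1{1-q},\qquad\frac{\sqrt q}{1-q}.$$

The first two values also hold for $b$, and the expectations of $a^2$, $b^2$ and $a\otimes b^*$ vanish. These are the second moments of the annihilation operators in the two-mode squeezed state $\tau^{(q)}\propto\sum_nq^{n/2}|nn\rangle$.

Lemma 5 and Proposition 6 give $\rho\to\tau^{(q)}$. Splitting off the last binary digit of $n$ shows $\tau^{(q)}=\psi_q\otimes\tau^{(q^2)}$, so $\rho\to\psi_q$.

At least one $q_i$ is less than one. On two copies of that $\psi_{q_i}$, let each party measure the parity of its two qubits. The outcomes agree, and odd parity leaves an EPR pair. Repeating until this happens gives $\rho\to\psi_1$. Thus $\rho\to\Psi_N=\bigotimes_{i=1}^{d-1}\psi_{q_i}^{\otimes N}$ for every $N$.

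*Step 2: matching Schmidt labels.* A Schmidt label of $\Psi_N$ has type $\mathbf k$ if its $i$-th string contains $k_i$ ones. There are $M(\mathbf k)=\prod_i\binom N{k_i}$ such labels, each of weight $w(\mathbf k)\propto\prod_iq_i^{k_i}$. Call $\mathbf k$ typical if $|k_i-Nq_i/(1+q_i)|\le N^{2/3}$ for all $i$.

Fix $\delta\in(0,1)$. Put $J(\mathbf k)=\lfloor(1-\delta)p_0M(\mathbf k)\rfloor$ for typical $\mathbf k$, and $J(\mathbf k)=0$ otherwise. Uniformly over types within distance one of the typical set,

$$\frac{M(\mathbf k-\mathbf e_i)}{M(\mathbf k)}=\frac{k_i}{N-k_i+1}\longrightarrow q_i.$$

Since $p_0(1+\sum_{i\ge1}q_i)=1$, for large $N$ every type satisfies

$$J(\mathbf k)+\sum_iJ(\mathbf k-\mathbf e_i)\le M(\mathbf k).$$

We can therefore choose disjoint blocks of labels, $J(\mathbf k)$ of them for each $\mathbf k$. Each such block holds one label of type $\mathbf k$ and one of each type $\mathbf k+\mathbf e_i$. The weights in a block are proportional to $(p_0,\dots,p_{d-1})$. The total weight of all blocks is $\sum_{\mathbf k}J(\mathbf k)w(\mathbf k)/p_0$, which tends to $1-\delta$.

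Each party measures which block, if any, contains its label. The outcomes agree, and within a block the remaining state is $\psi$ after relabeling. Let $N\to\infty$ and then $\delta\to0$. ∎

## IV. Computing the Monotones

From now on, sources are finite-dimensional. We first express $\mu_{P,Q}$ as a matrix norm and then resolve the supremum over copies. Define

$$W_P(H)=\tfrac12\big(\bar P\otimes e^{-H/2}+P\otimes e^{H/2}\big).$$

For Hermitian tuples, $\operatorname{Tr}[PG(\mathbf X)]=\langle\mathbf X,W_P(H_A)\mathbf X\rangle$ and $\operatorname{Tr}[QG(\mathbf Y)]=\langle\mathbf Y,W_Q(-H_B)\mathbf Y\rangle$. These weights and $T$ commute with taking entrywise adjoints, so passing to complex tuples does not change the optimum. Hence $\mu_{P,Q}(\rho)$ is the value at $\mathsf S(\rho)$ of

$$\mu_{P,Q}(\mathsf S)=\big\|W_Q(-H_B)^{-1/2}(1\otimes T)\,W_P(H_A)^{-1/2}\big\|\le\|T\|/\lambda,\tag{6}$$

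where $\lambda=\sqrt{\lambda_{\min}(P)\lambda_{\min}(Q)}$.

> **Theorem 7.** Let $\rho$ be finite-dimensional.
> 1. We have $\mathsf S(\rho)=\mathsf S_0\oplus\bigoplus_h\mathsf 1[h]$, where $\theta:=\|T_0\|<1$ and $h$ runs over the eigenvalues of $H_A$ on $\ker(1-T^*T)$.
> 2. Let $\Lambda(\rho)$ be the additive group generated by these $h$, or the empty set if there are none. Then
> $$\bar\mu_{P,Q}(\rho)=\sup\mu_{P,Q}\big(\mathsf S_0^{\otimes j}[s]\big),$$
> taken over $j\ge0$ with $s\in\Lambda(\rho)$, and over $j\ge1$ with $s=0$. The $j$-th term is at most $\theta^j/\lambda$.
> 3. If $\rho$ is separable, then $\bar\mu_{P,Q}(\rho)=\mu_{P,Q}(\rho)$.

In particular, if $\mu_{GM}(\rho)<1$, the supremum is attained at $N$ copies as soon as $\theta^{N+1}\le\lambda\,\mu_{P,Q}(\rho)$.

*Proof.* Let $x$ be a unit vector in $U=\ker(1-T^*T)$, and let $y=Tx$. The function $\langle y,T(z)x\rangle$ is bounded by one on the strip and equals one at $z=0$. It is therefore constant, so $T(z)x=y$. Taking $z$ imaginary shows that $U$ and $TU$ are invariant under $H_A$ and $H_B$, and that $TH_A=H_BT$ on $U$. Also, $T$ maps $U^\perp$ into $(TU)^\perp$ with norm below one. This proves Item 1.

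Adjoints preserve $U$, so the set of $h$ is symmetric about zero and its finite sums form $\Lambda(\rho)$. By (3), $\bar\mu_{P,Q}(\rho)=\sup_{n\ge1}\mu_{P,Q}(\mathsf S(\rho)^{\otimes n})$. Expanding the tensor power and using (6) gives Item 2.

For Item 3, write $\rho=\sum_lw_l\,\alpha_l\otimes\beta_l$, and take tuples in $V_A^{\otimes n}$ and $V_B^{\otimes n}$ with $n\ge2$. Evaluate their last tensor factors in $\alpha_l$ and $\beta_l$ to get tuples $\mathbf X^l,\mathbf Y^l$. Then $C(\mathbf X,\mathbf Y)=\sum_lw_lC(\mathbf X^l,\mathbf Y^l)$. The Schwarz inequality gives $\sum_lw_lG(\mathbf X^l)\le G(\mathbf X)$, and likewise on $B$. So $\mu_{P,Q}(\mathsf S(\rho)^{\otimes n})$ is nonincreasing in $n$. ∎

> **Corollary 8.** Let $\rho$ be finite-dimensional and $\psi$ partially entangled. Then $\rho\to\psi$ if and only if $\ln(p_i/p_j)\in\overline{\Lambda(\rho)}$ for all $i,j$. Moreover, $\rho$ yields every finite-dimensional state if and only if $\Lambda(\rho)$ is dense in $\mathbb R$.

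*Proof.* Computing with matrix units shows that $\mathsf S(\psi)$ is a direct sum of triples $\mathsf 1[\ln(p_i/p_j)]$, with every ratio occurring. If these numbers lie in $\overline{\Lambda(\rho)}$, then Theorem 7 and the continuity of $s\mapsto\mu_{P,Q}(\mathsf 1[s])$ give $(\star)$. Theorem 4 then gives $\rho\to\psi$.

Conversely, let $s=\ln(p_i/p_j)$. Take $P=e^{s\Sigma/2}$ and $Q=\bar P$, where $\Sigma$ is the imaginary Pauli matrix. Then $W_P(h)=W_Q(-h)=\cosh((h+s\Sigma)/2)\ge1$, so

$$\mu_{P,Q}(\mathsf S)\le\|T\|,\qquad\mu_{P,Q}(\mathsf 1[h])=\operatorname{sech}\frac{|h|-|s|}2.\tag{7}$$

Thus $\mu_{P,Q}(\psi)=1$, whereas

$$\bar\mu_{P,Q}(\rho)\le\max\big\{\theta,\ \operatorname{sech}\big(\tfrac12\operatorname{dist}(s,\Lambda(\rho))\big)\big\}.$$

So $(\star)$ forces $s\in\overline{\Lambda(\rho)}$. For the last claim, partially entangled states are dense among pure states, and any mixed state arises from a purification by local discarding. ∎

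For example, $\psi_{1/2}\to\psi_{1/4}$, but $\psi_{1/4}\not\to\psi_{1/2}$ and $\psi_{1/2}\not\to\psi_{1/3}$. Condition (1) allows all three conversions. Taking $\rho=\psi_{1/2}$ and $s=N\ln2$ in (7) also shows that the supremum over copies can first be attained at any prescribed $N$.

> **Corollary 9.** A finite-dimensional source with maximally mixed marginals yields the same Gaussian states as two uniform bits of correlation $r=\mu_{GM}(\rho)$. In particular, EPR pairs yield a Gaussian state if and only if it is separable.

*Proof.* Here $H_A=H_B=0$, so (6) gives $\bar\mu_{P,Q}(\rho)=r\,\mu_{P,Q}(\mathsf 1)$. The same formula holds for the two bits, and Theorem 4 applies. For EPR pairs $r=1$, and shared random bits yield exactly the separable states. ∎

## V. Single-Letter Monotones from Operator Monotone Functions

In [3], tensorization comes from the multiplicativity of the power functions. Here we show that a supremum over one dilation parameter makes multiplicativity unnecessary. For a finite-dimensional state define

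$$\mu^\sharp_{f,g}(\rho)=\sup_{s\in\mathbb R}\mu_{f,g}\big(\mathsf S(\rho)[s]\big)=\sup_{t>0}\mu_{f(t\,\cdot),\,g(\cdot/t)}(\rho)\in[0,\infty].$$

The first expression also defines $\mu^\sharp_{f,g}$ on arbitrary triples.

> **Theorem 10.** Let $f,g$ be operator monotone, and let all states be finite-dimensional.
> 1. $\mu^\sharp_{f,g}(\rho\otimes\rho')=\max\{\mu^\sharp_{f,g}(\rho),\mu^\sharp_{f,g}(\rho')\}$.
> 2. Condition $(\star)$ implies $\mu^\sharp_{f,g}(\sigma)\le\mu^\sharp_{f,g}(\rho)$.
> 3. If $f(1)=g(1)=1$ and $f(x)g(1/x)\ge1$ for all $x$, then $\mu^\sharp_{f,g}\le1$, and $\mu^\sharp_{f,g}$ equals the maximal correlation on classical states.
> 4. For $f=g=x^k$ with $k\in[0,1]$, we have $\mu^\sharp_{f,g}=\mu^{\rm Lin}_{x^k}$. Hence $(\star)$ implies (1).

The next theorem measures the gain over (1). Let $\nu=\mu^\sharp_{f,f}$ for $f(x)=(1+x)/2$, so that $\varphi_f(h)=\cosh(h/2)$. For real $z$, adjoint symmetry gives $\|T(z)\|=\|T(-z)\|$. The three-line theorem then shows $\nu\le\mu_{GM}\le\mu^{\rm Lin}_{x^k}$ for all $k$.

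> **Theorem 11.** As $\varepsilon\to0$,
> $$\sup\big\{1-\nu(\rho):\ \rho\text{ finite-dimensional},\ \mu_{GM}(\rho)\ge1-\varepsilon\big\}=(1+o(1))\,\frac{\pi^4}{8\ln^2(1/\varepsilon)}.$$

For the extremal sources, (1) allows two uniform bits that disagree with probability $\varepsilon/2$. Theorem 10 shows that they must disagree with probability at least of order $1/\ln^2(1/\varepsilon)$.

### A. Establishing Theorem 10

*Proof.* For two triples, factor $T\otimes T'=(T\otimes1)(1\otimes T')$. The map $1\otimes T'$ satisfies the hypothesis of Lemma 2 with $c=1$, $H=H_A+H_A'$ and $H'=H_A+H_B'$. Therefore

$$\mu_{f,g}(\mathsf S\otimes\mathsf S')\le\big\|\varphi_g(-H_B-H_B')^{-1/2}(T\otimes1)\,\varphi_f(H_A+H_B')^{-1/2}\big\|.$$

Diagonalizing $H_B'$ turns the right side into the maximum of $\mu_{f,g}(\mathsf S[s])$ over the eigenvalues $s$ of $H_B'$. Applying this to all shifts of $\mathsf S$ gives

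$$\mu^\sharp_{f,g}(\mathsf S\otimes\mathsf S')\le\mu^\sharp_{f,g}(\mathsf S).\tag{8}$$

Together with (3), this proves Item 1.

For Item 2, choose Hermitian bases $\mathbf X,\mathbf Y$ of the centered local operators of $\sigma$. Their matrices $G$ are positive definite. Lemma 5, applied after padding, gives tuples $\mathbf X^j,\mathbf Y^j$ on powers of $\rho$ with

$$G(\mathbf X^j)\le c_jG(\mathbf X),\qquad G(\mathbf Y^j)\le c_jG(\mathbf Y),\qquad C(\mathbf X^j,\mathbf Y^j)\to C(\mathbf X,\mathbf Y),$$

where $c_j\to1$. The squared norms $\|\sum_iu_iX_i\|_0^2$ and $\|\sum_iu_iX_i\|_1^2$ equal $u^*Gu$ and $u^*\bar Gu$. So the linear map $X_i\mapsto X_i^j$ expands both by at most $c_j$.

By Lemma 2, it expands $\|\cdot\|_f^2$ by at most $c_j$, and the same holds on $B$. Letting $j\to\infty$ gives

$$\mu_{f,g}(\sigma)\le\sup_n\mu_{f,g}(\rho^{\otimes n})\le\mu^\sharp_{f,g}(\rho).$$

Now apply this to every dilation of $(f,g)$.

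In Item 3 the hypothesis gives $\varphi_g(-h)^{-1}\le\varphi_f(h)$. Lemma 2 with $K=T$ then bounds $\mu_{f,g}$ by one on every triple. For a classical state, $T$ involves only diagonal operators, on which $H_A$ and $H_B$ vanish. So $\mu^\sharp_{f,g}$ is the classical value times $\sup_x(f(x)g(1/x))^{-1/2}=1$.

Item 4 holds because shifts do not change $T(z)$. ∎

### B. Establishing Theorem 11

We prove the upper bound here and construct the extremal sources in the appendix.

*Proof of the upper bound.* For $Z=(x,y)\in V_A\oplus V_B$, consider the nonnegative quadratic form $D(Z)=\|Z\|^2-2\operatorname{Re}\langle y,Tx\rangle$. Put $H=H_A\oplus H_B$, and choose a unit vector $Z$ with $D(Z)\le\varepsilon$.

The function $\|Z\|^2-2\operatorname{Re}\langle y,T(z)x\rangle$ is nonnegative and harmonic on $|\operatorname{Re}z|<1/4$. The map $z\mapsto e^{2\pi iz}$ takes this strip onto a half-plane. Harnack's inequality there gives

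$$D(e^{itH}Z)\le\varepsilon\,e^{2\pi|t|}.\tag{9}$$

For a real window $w$, let $Z_s=\int w(t)e^{it(H+s)}Z\,dt=\hat w(H+s)Z$. The definition of $\nu$ gives

$$\|Z_s\|^2-D(Z_s)\le\nu\,\big\langle Z_s,\cosh\tfrac{H+s}2\,Z_s\big\rangle.$$

Integrate over $s$, and use Plancherel's theorem and (9):

$$\|w\|_2^2-\varepsilon\int w(t)^2e^{2\pi|t|}dt\le\frac\nu{2\pi}\int\cosh(h/2)\,|\hat w(h)|^2dh.\tag{10}$$

Set $L=\pi^{-1}\ln(1/\varepsilon)$. Let $w_0(t)=\sqrt{2/L}\cos(\pi t/L)$ on $|t|\le L/2$ and zero elsewhere, and let $w$ be its convolution with the standard normal density. We have $\|w_0\|_2=1$ and $\|w_0'\|_2=\pi/L$.

The inequalities $e^{-h^2}\ge1-h^2$ and $e^{-h^2}(\cosh(h/2)-1)\le h^2/8$ give

$$\|w\|_2^2\ge1-\frac{\pi^2}{L^2},\qquad\frac1{2\pi}\int(\cosh(h/2)-1)\,|\hat w|^2dh\le\frac{\pi^2}{8L^2}.$$

Also, $w_0(t)^2\le2\pi^2L^{-3}(L/2-|t|)^2$ on its support. By Minkowski's inequality, the convolution changes the weighted norm in (10) by at most a constant factor. So $\int w^2e^{2\pi|t|}dt=O(e^{\pi L}L^{-3})$. Substituting in (10) yields $1-\nu\le\pi^2/(8L^2)+O(L^{-3})$. ∎

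### C. What Scalar Weights Can Detect

Scalar weights decide whether two-mode Gaussian entanglement can be produced. They cannot, however, replace the matrix weights of Theorem 4.

**Proposition 12.**
1. A finite-dimensional source $\rho$ yields some entangled Gaussian state with one mode per party if and only if $\mu_{1,x}(\rho)>1$. Here the subscripts are the functions $f=1$ and $g(x)=x$.
2. There is a finite-dimensional $\sigma$ such that $\mu_{f,g}(\sigma)\le\mu_{f,g}(\psi_1)$ for all operator monotone $f,g$, although $(\star)$ fails for the EPR source $\psi_1$.

*Proof.* The coefficient $\mu_{1,x}=\|e^{H_B/4}Te^{H_A/4}\|$ is multiplicative on triples. Suppose it is at most one. By (3), every power of $\rho$ then satisfies

$$|\operatorname{Tr}[\rho^{\otimes n}X\otimes Y]|\le\|X\|_0\|Y\|_0\tag{11}$$

for centered $X,Y$. Hence $\left(\begin{smallmatrix}G&C\\C^T&\overline{G'}\end{smallmatrix}\right)\ge0$ on $\mathcal K_2(\rho)$. Simon's criterion [18] states that a two-mode Gaussian state is separable exactly when its quadrature moments satisfy this inequality.

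If instead $\mu_{1,x}(\rho)>1$, some pair violates (11) with $n=1$. Then (2) forces $\|X\|_1>\|X\|_0$ and $\|Y\|_1>\|Y\|_0$. Rescale so that $[X,X^*]$ and $[Y,Y^*]$ have expectation one. The second moments of $X,Y$ are now those of the annihilation operators of a Gaussian state. That state violates Simon's criterion, and $\rho$ yields it by Proposition 6.

For Item 2, take an entangled Gaussian state with positive partial transpose, which exists by [19]. By Corollary 9 and Theorem 4, it violates $(\star)$ for the source $\psi_1$. Moments of bounded tuples are continuous in the state, so some finite-dimensional local truncation $\sigma$ also violates $(\star)$. This $\sigma$ still has positive partial transpose.

Applying (2) to $\sigma$ and to its partial transpose gives $|\operatorname{Tr}[\sigma X\otimes Y^*]|\le\|X\|_k\|Y\|_l$ for all $k,l\in\{0,1\}$. Now apply Lemma 2 in each variable in turn, with $K$ a linear functional and $H'=0$. This gives $\mu_{f,g}(\sigma)\le(f(1)g(1))^{-1/2}=\mu_{f,g}(\psi_1)$. ∎

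## VI. Conclusion and Outlook

We have:

1. strengthened the necessary conditions (1) to conditions that are also sufficient for Gaussian and partially entangled pure targets (Theorem 4);
2. evaluated these conditions for finite-dimensional sources (Theorem 7 and Corollaries 8 and 9);
3. extended (1) from power functions to all pairs of operator monotone functions, with a sharp estimate of the gain for the arithmetic mean (Theorems 10 and 11).

Two questions remain open here.

- **For which mixed finite-dimensional targets is $(\star)$ sufficient?** The example of an EPR target shows that second moments do not decide every conversion.
- **How hard is it to test $(\star)$ for a Gaussian target?** The terms in Theorem 7 decay geometrically, but their matrices grow exponentially in $j$.

## References

[1] H. S. Witsenhausen, On sequences of pairs of dependent random variables, *SIAM J. Appl. Math.* 28 (1975).

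[2] S. Beigi, A new quantum data processing inequality, *J. Math. Phys.* 54 (2013).

[3] I. George and M. Tomamichel, A unified approach to quantum contraction and correlation coefficients, arXiv:2505.15281.

[4] P. Delgosha and S. Beigi, Impossibility of local state transformation via hypercontractivity, *Commun. Math. Phys.* 332 (2014).

[5] S. Beigi and S. Rahimi-Keshari, Quantum maximal correlation for Gaussian states, arXiv:2303.07155.

[6] J. Eisert and M. B. Plenio, Conditions for the local manipulation of Gaussian states, arXiv:quant-ph/0109126.

[7] Y. Cao, Counterexamples to the tensorization property of strong data processing inequalities for quantum divergences, arXiv:2608.13204.

[8] D. Petz, Monotone metrics on matrix spaces, *Linear Algebra Appl.* 244 (1996).

[9] F. Hansen, An operator inequality, *Math. Ann.* 246 (1980).

[10] M. Wirth, The KMS and GNS spectral gap of quantum Markov semigroups, arXiv:2604.21630.

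[11] D. Goderis, A. Verbeure and P. Vets, Non-commutative central limits, *Probab. Theory Relat. Fields* 82 (1989).

[12] J. Kahn and M. Guţă, Local asymptotic normality for finite dimensional quantum systems, *Commun. Math. Phys.* 289 (2009).

[13] H. Araki and E. J. Woods, A classification of factors, *Publ. RIMS* 4 (1968).

[14] L. van Luijk, A. Stottmeister, R. F. Werner and H. Wilming, Embezzlement of entanglement, quantum fields, and the classification of von Neumann algebras, arXiv:2401.07299.

[15] P. Hayden and A. Winter, Communication cost of entanglement transformations, *Phys. Rev. A* 67 (2003).

[16] G. Pisier and D. Shlyakhtenko, Grothendieck's theorem for operator spaces, *Invent. Math.* 150 (2002).

[17] J. Maldacena, S. H. Shenker and D. Stanford, A bound on chaos, *JHEP* 08 (2016) 106.

[18] R. Simon, Peres–Horodecki separability criterion for continuous variable systems, *Phys. Rev. Lett.* 84 (2000).

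[19] R. F. Werner and M. M. Wolf, Bound entangled Gaussian states, *Phys. Rev. Lett.* 86 (2001).

## Appendix: Technical Lemmata

The lower bound in Theorem 11 follows from the next lemma by choosing $L$ with $6e^{-\pi L}=\varepsilon$.

**Lemma 13.** For $L\ge1$, let $\kappa=\pi^2/(8(L+8)^2)$. There is a finite-dimensional state with $\mu_{GM}\ge1-6e^{-\pi L}$ and $\nu\le1/(1+\kappa)$.

*Proof.* *Step 1: a triple.* Define

$$b(t)=\sum_{j\in\mathbb Z}\operatorname{sech}\big(2\pi(t-jL)\big),\qquad a=\frac1{1+b}.$$

On $|\operatorname{Im}t|<1/4$ we have $\operatorname{Re}b>0$. So $a$ is holomorphic and $L$-periodic there, with $|a|\le1$. On the real line $0<a<1$. Moreover $a(L/2)\ge1-5e^{-\pi L}$, and $1-a\ge1/13$ on $[-\frac12,\frac12]$.

Let $H=-i\,d/dt$ act on $L$-antiperiodic functions. Its eigenfunctions are $e^{iht}$, with $h$ an odd multiple of $\pi/L$. Take a finite symmetric set $F$ of these frequencies, and let $T_F$ be the compression of multiplication by $a$ to their span. For large $F$ we have $\|T_F\|>1-6e^{-\pi L}$. The operator $e^{zH}T_Fe^{-zH}$ is the compression of multiplication by $a(t-iz)$, so $\mathsf S_F=(T_F,H,H)$ is a triple.

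*Step 2: its dilated coefficient.* We claim that for every $s$ and every $\phi$ in this span,

$$\tfrac18\|(H+s)\phi\|^2+\langle\phi,(1-a)\phi\rangle\ge\kappa\|\phi\|^2.\tag{12}$$

The function $u=|\phi|$ is periodic, and $|u'|\le|(H+s)\phi|$ almost everywhere. Choose $t_0\in[-\frac12,\frac12]$ with $u(t_0)^2\le13\langle\phi,(1-a)\phi\rangle$. Restrict $u$ to $[t_0,t_0+L]$, and continue it linearly to zero over a length 4 at each end. This adds $u(t_0)^2/16$ to $\frac18\int u'^2$. Wirtinger's inequality on an interval of length $L+8$ now gives (12).

Since $\cosh(h/2)\ge1+h^2/8$, inequality (12) implies $\cosh((H+s)/2)\ge(1+\kappa)T_F\ge0$. Thus $\nu(\mathsf S_F)\le1/(1+\kappa)$. By (8), the same bound holds for every $\mathsf S_F^{\otimes n}$.

*Step 3: a Gaussian realization.* Give each party one mode for each positive $h\in F$, with annihilation operators $\hat a_h$ and $\hat b_h$. Put

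$$E_h=\sqrt{2\sinh(h/2)}\,\hat a_h,\qquad E_h'=\sqrt{2\sinh(h/2)}\,\hat b_h^*,\qquad E_{-h}=E_h^*,\qquad E'_{-h}=E_h'^*.$$

Prescribe the expectations $\mathbb E[O^*O']$, for $O,O'$ in the list $(E_h,E_h')_{h\in F}$, to be the matrix

$$\begin{pmatrix}e^{-H/2}&T_F^*\\T_F&e^{H/2}\end{pmatrix}.$$

This matrix is positive semidefinite because $\|T_F(-1/4)\|\le1$. It respects the commutation relations, since $a$ is real on the real line. It therefore defines a Gaussian state $\tau$, whose marginals are proportional to $\exp(-\sum_{h>0}h\,\hat a_h^*\hat a_h)$ and its analogue on $B$.

For a Hermitian linear form $R$ in the quadratures, let $e(R)=e^{iR}/\mathbb E[e^{iR}]$. The Weyl relations give $\mathbb E[e(R)^*e(R')]=\exp\mathbb E[RR']$. Take a centered finite sum $X=\sum_\alpha c_\alpha e(R_\alpha)$ on $A$. Identify each $R_\alpha$ with its coefficient vector in $\mathbb C^F$, and put

$$x_n=\frac1{\sqrt{n!}}\sum_\alpha c_\alpha R_\alpha^{\otimes n}.$$

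Define $y_n$ in the same way from a centered sum $Y$ on $B$.

Expanding the exponential shows that $\|X\|_0^2$, $\|X\|_1^2$, the corresponding norms of $Y$, and $\mathbb E[X\otimes Y^*]$ are the sums over $n\ge1$ of the same quantities for $x_n,y_n$ in $\mathsf S_F^{\otimes n}$. Step 2 therefore gives, for every $s$,

$$4(1+\kappa)\,|\mathbb E[X\otimes Y^*]|\le e^{-s/2}\big(\|X\|_0^2+\|Y\|_1^2\big)+e^{s/2}\big(\|X\|_1^2+\|Y\|_0^2\big).\tag{13}$$

The Weyl operators act irreducibly. By Kaplansky's density theorem, (13) extends to all bounded centered $X,Y$.

*Step 4: truncation.* Let $\Pi$ project onto total local photon number at most $K$. Each party applies the channel that keeps this subspace and replaces its complement by one orthogonal flag state. Call the resulting finite-dimensional state $\rho_K$. The Schwarz inequality transfers (13) to $\rho_K$, which says that $\nu(\rho_K)\le1/(1+\kappa)$.

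The projections commute with the marginals of $\tau$. For $X=\sum_hx_hE_h$ and $Y=\sum_hy_hE_h'$, the operators $\Pi X\Pi$ and $\Pi Y\Pi$ are centered. As $K\to\infty$, their norms in $V_A$ and $V_B$ tend to $\|x\|$ and $\|y\|$, and their correlation tends to $\langle y,T_Fx\rangle$. Hence $\liminf_K\mu_{GM}(\rho_K)\ge\|T_F\|$, and any sufficiently large $K$ completes the proof. ∎
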